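\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\bf Sign-RIP for Random Convolutions: Robust Phase Retrieval of Every Signal from $O(n\log n)$ Measurements}
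\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional phase retrieval asks for a signal in $\CC^n$, given the $m$ magnitudes of its cyclic convolution with one Gaussian kernel. The guarantee of Qu, Zhang, Eldar and Wright treats one signal at a time and requires up to $n^2\,\mathrm{polylog}\,n$ measurements, depending on the spectrum of the signal. They left open whether this dependence is necessary. We show that it is not. With $m\gtrsim n\log n$, spectrally initialized gradient descent recovers \textit{all} signals stably, at a dimension-free linear rate, and no method has such a stability guarantee when $m=o(n\log n)$. For every fixed $p<1$, the same order of measurements allows a subgradient method to recover all signals exactly when a fraction $p$ of the intensities carry additive outliers of any size, chosen independently of the kernel. Our approach is to establish a version of the \textit{Sign-RIP} of Ma and Fattahi for random convolutions. The new ingredient is a comparison with Gaussian vectors that exposes the frequency bands of a signal in decreasing order of amplitude.
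\end{abstract}

\section{Introduction}
Phase retrieval, the recovery of a signal from the magnitudes of linear measurements, is well understood when the measurement vectors are independent and Gaussian. In that case a number of measurements proportional to the dimension suffices for simple first-order methods~\cite{WGE}. Physical measurements have far more structure. In channel estimation and noncoherent communication, the signal passes through a single filter, and the receiver records the magnitude of the output. This model, called \textit{convolutional phase retrieval}, is also computationally attractive, since the measurement matrix can be applied by the fast Fourier transform.

Qu, Zhang, Eldar and Wright~\cite{QZEW} proved that gradient descent solves this problem for a Gaussian filter. Their sample complexity, however, is proportional to the peak of the power spectrum of the normalized signal. It is nearly linear in the dimension for signals with a flat spectrum, and quadratic for a constant signal or a pure tone. They suggested that this dependence might be removable, and left the question for future work~\cite[Section 1.1]{QZEW}. The obstacle is that the gradient contains a discontinuous function of strongly dependent measurements.

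A similar discontinuity arises in robust low-rank matrix recovery. There, Ma and Fattahi~\cite{MF} introduced \textit{Sign-RIP}: uniformly over low-rank errors, the subgradients of the $\ell_1$-loss point in a noiseless direction, and outliers affect only their length. They proved it for independent Gaussian measurements by localizing the places where a sign can change. We carry this idea over to a single random convolution and use it to settle the question of~\cite{QZEW}. We obtain three results.
\begin{itemize}
\item[-] \textit{(Sign-RIP for one random convolution)} The intensities of a Gaussian convolution satisfy a form of Sign-RIP with $m\gtrsim n\log n$, for any fixed accuracy and any fixed outlier fraction below one.
\item[-] \textit{(Optimal sample complexity)} With $m\gtrsim n\log n$, gradient descent recovers every signal, with error proportional to the noise level. The order $n\log n$ is necessary for this guarantee, whatever the algorithm.
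\item[-] \textit{(Exact recovery with dense outliers)} Under Sign-RIP, a normalized subgradient method converges linearly to the true signal, even when most of the intensities are corrupted. Neither its step sizes nor its rate involve the outlier fraction.
\end{itemize}

\paragraph{Notations}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $X^*$ for the conjugate transpose, and $\odot$ for the entrywise product. Scalar functions act entrywise on vectors. A \textit{standard Gaussian} vector in $\CC^d$ has density $\pi^{-d}e^{-\norm{g}^2}$. We set $\dist(z,x)=\min_{\vartheta}\norm{z-e^{\ii\vartheta}x}$, and $\ph(u)=u/|u|$ with $\ph(0)=1$. The usual sign is $\sgn$, with $\sgn(0)=0$. Its set-valued version is $\Sign$, with $\Sign(0)=[-1,1]$. The letters $C,c$ denote positive universal constants that may change from line to line, and $f\lesssim g$ means $f\le Cg$. A hypothesis $m\gtrsim g$ means $m\geq Cg$ for a sufficiently large $C$. Throughout, $m\ge n\ge3$.

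\section{Background and Prior Work}
Let $\kappa\in\CC^m$ be a standard Gaussian kernel, indexed modulo $m$. Convolution with $\kappa$ defines a matrix $A\in\CC^{m\times n}$ with rows $a_i^*$:
\[
(Ax)_i=a_i^*x=\sum_{j=0}^{n-1}\kappa_{i-j}\,x_j,\qquad i=0,\dots,m-1.
\]
Each $a_i$ is standard Gaussian in $\CC^n$, but the whole matrix contains only $m$ independent variables. We wish to recover a signal $x^\star\neq0$, up to a global phase, from one of the two kinds of data
\begin{equation}\label{eq_models}
\mathbf b=|Ax^\star|+\mathbf e\qquad\text{or}\qquad \mathbf y=|Ax^\star|^2+\mathbf s .
\end{equation}
Here $\mathbf e\in\R^m$ is small but otherwise arbitrary, while $\mathbf s\in\R^m$ consists of outliers.

\paragraph{Signal-dependent guarantees:}
Let $C_x$ be the $m\times m$ circulant matrix of the zero-padded signal $x$. For a fixed $x^\star$ and clean data, \cite[Theorem 3.1]{QZEW} shows that a weighted gradient descent with spectral initialization converges linearly with high probability if
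\begin{equation}\label{eq_old}
m\gtrsim n\log^{31}n\qquad\text{and}\qquad m\gtrsim\frac{\norm{C_{x^\star}}^2}{\norm{x^\star}^2}\max\{\log^{17}n,\ n\log^4n\}.
\end{equation}
The ratio $\norm{C_x}^2/\norm{x}^2$ ranges from $1$ to $n$. We know of no later algorithmic guarantee for this model that removes it. Its origin is easy to see. The map $\kappa\mapsto Ax$ has Lipschitz constant $\norm{C_x}$, so Gaussian concentration for a unit signal gives failure probabilities of order $\exp(-cm/\norm{C_x}^2)$. A union bound over $e^{Cn}$ directions then requires $m\gtrsim n\norm{C_x}^2$.

\paragraph{The cost of dependence:}
Some loss relative to independent measurements is unavoidable, because the kernel may be weak on an entire frequency band.
\begin{proposition}\label{prop_lower}
Suppose that $n\to\infty$ and $m=o(n\log n)$. Then $\min_{\norm v=1}\norm{Av}^2/m\to0$ in probability. Consequently, for any fixed $C_0,c_0>0$, with probability tending to one there is no map $\mathbf b\mapsto\hat x$ that satisfies
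\[
\dist(\hat x,x^\star)\le C_0\norm{\mathbf e}/\sqrt m\qquad\text{for all $x^\star\ne0$ and all $\norm{\mathbf e}\le c_0\sqrt m\norm{x^\star}$.}
\]
\end{proposition}
The proof is in Appendix~\ref{app_lower}. A related logarithm appears in the norm of a random Toeplitz matrix~\cite{Meckes}. We will show that this one logarithm is the entire cost of the dependence.

\paragraph{Other works.}
Quadratic statistics of random convolutions are controlled by the chaos bounds of Krahmer, Mendelson and Rauhut~\cite{KMR}. Dirksen, Jung and Rauhut~\cite{DJR} prove an $\ell_1/\ell_2$-RIP for sparsity below the square root of the length of the kernel. The closest precedent for our comparison lemma is due to Cherapanamjeri and Nelson~\cite{CN}, who approximate Lipschitz statistics of randomized Hadamard transforms uniformly, using polylogarithmically many independent blocks. For coded diffraction patterns, a fixed signal can be recovered from $O(\log^4n)$ masks~\cite{CLS} or $O(\log^2n)$ masks~\cite{GKK}, and stably from $O(\log n)$ masks~\cite{CJWX}.

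Existing guarantees for phase retrieval with outliers~\cite{Hand,ZCL,DR} use independent measurements and a clean majority. They allow measurements to be replaced, in some cases adversarially, so their corruption models differ from ours. Additive outliers that are independent of the design are known to be tolerable in any proportion below one for linear regression~\cite{DNS}, Toeplitz regression of fixed order~\cite{XBC}, and Gaussian matrix sensing~\cite{MF}.

\section{Our Approach: Sign-RIP for the Pairwise $\pmb{\ell_1}$-loss}
The argument of~\cite{MF} relies on the symmetry of the measurement matrices. Ours, $A_i=a_ia_i^*$, are positive semidefinite, and a majority of positive outliers would bias the ordinary $\ell_1$-loss. Differences of measurements restore the symmetry, as in~\cite{CCG}. We therefore consider
\begin{equation}\label{eq_loss}
\min_{z\in\CC^n}f(z)=\frac1{2m^2}\sum_{i,j}|r_i(z)-r_j(z)|,\qquad r(z)=|Az|^2-\mathbf y,
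\end{equation}
which is Jaeckel's dispersion~\cite{Jaeckel} with Wilcoxon scores. For $r\in\R^m$, put
\[
Q[r]=\frac1m\sum_iw_iA_i,\qquad w_i=\frac1m\sum_j\sgn(r_i-r_j).
\]
Then $2Q[r(z)]z$ is a subgradient of $f$. The weights $w_i$ are centered ranks, so this vector is computed in $O(m\log m)$ operations by sorting and Fourier transforms. The residual is an affine function of the rank-two error $X=zz^*-x^\star x^{\star*}$, and $Q[r(z)]$ belongs to the set
\[
\mathcal Q(X)=\frac1{m^2}\sum_{i,j}\Sign\big((a_i^*Xa_i-s_i)-(a_j^*Xa_j-s_j)\big)A_i .
\]

\begin{definition}[Sign-RIP for intensities]\label{def_rip}
The measurements satisfy Sign-RIP with parameter $\delta$ and scaling function $\varphi>0$ if the following holds. Whenever $X=\lambda_1u_1u_1^*+\lambda_2u_2u_2^*\neq0$, with $u_1,u_2$ orthonormal and real $|\lambda_1|\ge|\lambda_2|$, there is $\theta\in[0,1]$ such that
\begin{equation}\label{eq_rip}
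\norm{Q-\varphi(X)\big(\sgn(\lambda_1)u_1u_1^*+\theta\sgn(\lambda_2)u_2u_2^*\big)}\le\varphi(X)\,\delta\qquad\text{for all }Q\in\mathcal Q(X).
\end{equation}
\end{definition}
In~\cite{MF} the limiting direction is $X/\norm X_F$. Intensities are not Gaussian, so we ask only that the limit preserve the eigenvectors of $X$, the signs of its eigenvalues, and the order of their magnitudes.

\begin{assumption}[Noise model]\label{assump}
The vector $\mathbf s$ is deterministic or independent of $\kappa$, and has at most $pm$ nonzero entries, where $0\le p<1$.
\end{assumption}
The locations, signs and sizes of the outliers are unrestricted. In particular, they may all be positive and may occur in one burst.

\begin{theorem}\label{thm_rip}
Suppose that Assumption~\ref{assump} holds. Let $0<\delta\le1/2$ and $\gamma=\delta(1-p)^2$. If
\[
m\gtrsim\gamma^{-3}\log(1/\gamma)\cdot n\log(n/\gamma),
\]
then with probability at least $1-e^{-c\gamma^3m/n}$, Sign-RIP holds with parameter $\delta$ and a scaling function satisfying $\varphi(X)\ge\frac38(1-p)^2$.
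\end{theorem}
The theorem covers all $X$ on one event, so the signal may depend on the kernel and may have any spectrum.

\medskip\noindent{\bf Sketch of the proof for Theorem~\ref{thm_rip}.}
The full proof is in Appendix~\ref{app_rip}. Following~\cite{MF}, we observe that a sign changes only if its argument is near zero or moves by a large amount. The first event has small Gaussian probability. The second can be charged to a squared distance, and the next lemma pays that charge uniformly. Write $N(g)=1+\norm g^2$.

\begin{lemma}[Gaussian Comparison]\label{lem_compare}
Let $0<\epsilon\le1/2$ and $K>0$. Let $H_0,\dots,H_{m-1}:\CC^3\to\R$ be fixed Borel functions with $|H_i|\le KN$, and define
\[
\underline H_i(g')=\inf_{g\in\CC^3}\big\{H_i(g)+K\norm{g-g'}^2\big\}.
\]
If $m\gtrsim\epsilon^{-1}\log(1/\epsilon)\,n\log(n/\epsilon)$, then with probability at least $1-2e^{-\epsilon m/n}$, every $U\in\CC^{n\times3}$ with $U^*U=I$ satisfies
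\[
\frac1m\sum_i\underline H_i(U^*a_i)\le\frac1m\sum_i\E H_i(g)+CK\epsilon,
\]
where $g$ is standard Gaussian in $\CC^3$.
\end{lemma}

To prove the lemma, we split the frequencies into $n$ bands and list them by decreasing squared amplitude $\mu_1\ge\dots\ge\mu_n$ of the Fourier transform of $U$. For fixed $\epsilon$, describing one band takes $O(\log n)$ bits. We expose the kernel in this order. The conditional mean of the statistic depends on the unexposed bands only through their total covariance, which is determined by the exposed bands because $U^*U=I$. Step $j$ therefore needs a union bound over the first $j$ bands only. The total cost is $\sum_j\mu_j\log n\lesssim n\log n$, whereas a single union bound would cost $\mu_1n\log n$.$\hfill\square$

\section{Stable Recovery of Every Signal via Gradient Descent}
We first treat the data $\mathbf b$ in~\eqref{eq_models}. Let $v$ be a unit eigenvector for the largest eigenvalue of $Q[\mathbf b]$, and iterate
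\begin{equation}\label{eq_gd}
z_0=\frac{\norm{\mathbf b}}{\sqrt m}\,v,\qquad z_{t+1}=z_t-\frac1mA^*\big(Az_t-\mathbf b\odot\ph(Az_t)\big).
\end{equation}
This is the gradient descent of~\cite{QZEW} with unit step size, and without the weights that were introduced there for the analysis. Our initialization differs from theirs in using ranks. Spectral estimates built from comparisons of intensities go back to Mroueh and Rosasco~\cite{MR}.

\begin{theorem}[Stable Recovery]\label{thm_gd}
If $m\gtrsim n\log n$, then the following holds with probability at least $1-3e^{-cm/n}$. For every $x^\star\ne0$ and every $\mathbf e$ with $\norm{\mathbf e}\le c\sqrt m\norm{x^\star}$, the iterates~\eqref{eq_gd} satisfy
\[
\dist(z_t,x^\star)\le0.9^{\,t}\norm{x^\star}+20\,\frac{\norm{\mathbf e}}{\sqrt m}\qquad\text{for all }t\ge0.
\]
\end{theorem}
The proof is in Appendix~\ref{app_gd}. Taking $\mathbf e=0$ answers the question of~\cite{QZEW}: the factor $\norm{C_{x^\star}}^2/\norm{x^\star}^2$ can be removed from~\eqref{eq_old}. The worst-case requirement drops from $n^2\log^4n$ to $n\log n$, and the bound improves for flat spectra as well. Together with Proposition~\ref{prop_lower}, the theorem shows that uniformly stable convolutional phase retrieval has sample complexity of order exactly $n\log n$.

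\section{Exact Recovery with Dense Outliers}
We now treat the data $\mathbf y$, where almost all measurements may be corrupted.

\medskip\noindent{\bf Intuition behind our analysis.}
The outliers enter~\eqref{eq_rip} through the unknown numbers $\varphi(X)$ and $\theta$. Normalizing the subgradient cancels $\varphi(X)$, as in~\cite{MF}. The value of $\theta$ does not matter, because each of the two eigendirections makes a nonnegative contribution to the progress towards $x^\star$. The normalized subgradient thus makes a uniformly acute angle with the error, and the geometric step sizes of Goffin~\cite{Goffin} give linear convergence.

\begin{algorithm}[ht]
\caption{Subgradient Method with Spectral Initialization}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} kernel $\kappa$, intensities $\mathbf y$;
\STATE Let $v$ be a unit eigenvector for the largest eigenvalue of $Q[\mathbf y]$;
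\STATE Set $z_0=\sqrt{\alpha_0}\,v$, where $\alpha_0$ minimizes the convex function $\alpha\mapsto f(\sqrt\alpha\,v)$ on $[0,\infty)$;
\FOR{$t=0,1,2,\dots$}
\STATE Set $D_t=Q[r(z_t)]z_t$ and $\eta_t=\frac1{36}\norm{z_0}(8/9)^{t/2}$;
\STATE Set $z_{t+1}=z_t-\eta_tD_t/\norm{D_t}$, or $z_{t+1}=z_t$ if $D_t=0$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_sub}
Suppose that the measurements satisfy Sign-RIP with $\delta\le1/240$. Then, for every $x^\star\neq0$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq_rate}
\dist(z_t,x^\star)\le\tfrac1{10}\,(8/9)^{t/2}\norm{x^\star}\qquad\text{for all }t\ge0.
\end{equation}
\end{theorem}

Theorem~\ref{thm_rip} turns this deterministic statement into a sample complexity bound.

\begin{corollary}\label{cor}
Suppose that Assumption~\ref{assump} holds and
\[
m\gtrsim\frac{\log\frac2{1-p}}{(1-p)^6}\;n\log\frac n{1-p}.
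\]
Then with probability at least $1-e^{-c(1-p)^6m/n}$, the bound~\eqref{eq_rate} holds for all $x^\star\ne0$ simultaneously.
\end{corollary}

\paragraph{Sketch of the proof for Theorem~\ref{thm_sub}.}
The proof rests on two lemmas, both stated under the hypothesis of the theorem.

\begin{lemma}[Spectral Initialization]\label{lem_init}
The minimizer $\alpha_0$ exists, and $\dist(z_0,x^\star)\le12\delta\norm{x^\star}$.
\end{lemma}

\begin{lemma}[Descent Direction]\label{lem_angle}
Suppose that $0<\dist(z,x^\star)\le\norm{x^\star}/10$, and choose the phase of $x^\star$ so that $\norm{z-x^\star}=\dist(z,x^\star)$. Then $D=Q[r(z)]z$ is nonzero and
\[
\re\,(z-x^\star)^*D\ge\tfrac13\norm{z-x^\star}\norm D.
\]
\end{lemma}
The first lemma places $z_0$ in the region where the second applies. There, each step reduces an upper bound on the squared error by the factor $8/9$. The details are in Appendix~\ref{app_sub}.$\hfill\square$

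\section{Conclusion}
A single Gaussian convolution of length $O(n\log n)$ allows efficient and stable phase retrieval of every signal in $\CC^n$, and this length is of optimal order. The same order suffices for exact recovery under any fixed fraction of additive outliers that are independent of the kernel. The upper bounds also hold for coded diffraction patterns with $O(\log n)$ Gaussian masks (Remark~\ref{rem_cdp}).

We do not claim that the exponent of $1-p$ in Corollary~\ref{cor} is optimal. Our lower bound concerns stable recovery, and does not exclude exact recovery from fewer noiseless measurements. The comparison lemma uses the independence of the Fourier coefficients of the kernel, so non-Gaussian kernels would need a further idea.

\appendix
\section*{\centering\textsc{\huge Appendix}}

\section{Proofs for Sign-RIP}\label{app_rip}

\subsection{Proof of Lemma~\ref{lem_compare}}

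{\it Step 1: Fourier representation.}
Put $\chi_{i\ell}=e^{2\pi\ii\,i\ell/m}$ and write $\bar\kappa_i=m^{-1/2}\sum_{\ell=0}^{m-1}\xi_\ell\chi_{i\ell}$. The vector $\xi$ is standard Gaussian in $\CC^m$. If $c_0,\dots,c_{n-1}\in\CC^3$ are the columns of $U^*$, then
\begin{equation}\label{eq_fourier}
U^*a_i=\frac1{\sqrt m}\sum_\ell\xi_\ell\,\chi_{i\ell}\,T_\ell,\qquad T_\ell=T(\ell/m),\qquad T(\vartheta)=\sum_{j=0}^{n-1}c_je^{-2\pi\ii j\vartheta}.
\end{equation}
By Parseval's identity, $\frac1m\sum_\ell T_\ell T_\ell^*=I$ and $\norm T_{L^2[0,1]}^2=3$.

For $0\le k<n$, let $I_k=[k/n,(k+1)/n)$ and define the band $B_k=\{\ell:\ell/m\in I_k\}$. Then $1\le|B_k|\le2m/n$. Since $\E\exp(\norm{\xi_{B_k}}^2/2)=2^{|B_k|}$, Markov's inequality gives
\begin{equation}\label{eq_energy}
\max_k\norm{\xi_{B_k}}^2\le8m/n
\end{equation}
except with probability $ne^{-2m/n}\le e^{-m/n}$.

\medskip\noindent{\it Step 2: A finite description of each band.}
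Let $R$ be $T$ or one of its derivatives. We have $\sup_{I_k}\norm R^2\le n\int_{I_k}\norm R^2+2\int_{I_k}\norm R\norm{R'}$ and $\norm{R'}_{L^2}\le2\pi n\norm R_{L^2}$. Summing over $k$ gives
\begin{equation}\label{eq_sieve}
\sum_k\sup_{I_k}\norm R^2\le14\,n\norm R_{L^2}^2 .
\end{equation}
Let $J=\lceil\log_2(1/\epsilon)\rceil$. On $I_k$, take the Taylor polynomial of $T$ of degree $J-1$ in the variable $n\vartheta-k\in[0,1)$. Its error is at most $\sup_{I_k}\norm{T^{(J)}}/(n^JJ!)$. By~\eqref{eq_sieve}, the squares of these errors sum to at most $42n((2\pi)^J/J!)^2\lesssim n\epsilon^2$.

Every entry of every Taylor coefficient has modulus at most $e^{2\pi}\sqrt n$. Round these entries to the lattice $(\epsilon/J)(\mathbb Z+\ii\mathbb Z)$, which adds an error of at most $\sqrt3\epsilon$ on each $I_k$. Let $P^0_\ell$ be the value of the rounded polynomial at $\ell/m$. Then $\frac1m\sum_\ell\norm{T_\ell-P_\ell^0}^2\le(C_1\epsilon)^2$ for a universal $C_1$. Hence the singular values of the $3\times m$ matrix with columns $P^0_\ell/\sqrt m$ are within $C_1\epsilon$ of $1$. With $P_\ell=P_\ell^0/(1+C_1\epsilon)$, and using~\eqref{eq_sieve} once more, we obtain
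\begin{equation}\label{eq_approx}
\sum_k\max_{\ell\in B_k}\norm{T_\ell-P_\ell}^2\lesssim n\epsilon^2,\qquad
\sum_k\max_{\ell\in B_k}\norm{P_\ell}^2\lesssim n,\qquad
0\preceq I-\frac1m\sum_\ell P_\ell P_\ell^*\preceq C\epsilon I.
\end{equation}
Call $\omega=(k,(P_\ell)_{\ell\in B_k})$ a \textit{letter}. As $U$ and $k$ vary, the letters range over a deterministic set $\Omega$ of size at most $n(CJ\sqrt n/\epsilon)^{6J}$. By the hypothesis on $m$,
\begin{equation}\label{eq_alphabet}
\Lambda:=\log(2|\Omega|)\le C\log(1/\epsilon)\log(n/\epsilon)\le\epsilon m/n.
\end{equation}

Equip $(\CC^3)^m$ with the norm $\norm Y^2=\sum_i\norm{Y_i}^2$. Let $V_k$ be the subspace spanned by the arrays $(\chi_{i\ell}u)_i$ with $\ell\in B_k$ and $u\in\CC^3$. These subspaces form an orthogonal decomposition. To a letter $\omega$ we attach a linear map $M_\omega:\CC^{B_k}\to V_k$, a covariance, and a weight:
\[
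(M_\omega\zeta)_i=\frac1{\sqrt m}\sum_{\ell\in B_k}\zeta_\ell\chi_{i\ell}P_\ell,\qquad
\Gamma_\omega=\frac1m\sum_{\ell\in B_k}P_\ell P_\ell^*,\qquad
\mu_\omega=1+\max_{\ell\in B_k}\norm{P_\ell}^2 .
\]
By Parseval's identity, $\norm{M_\omega\zeta}^2\le\mu_\omega\norm\zeta^2$. If $\zeta$ is standard Gaussian, then $(M_\omega\zeta)_i$ is a circular complex Gaussian vector with covariance $\Gamma_\omega$ for every $i$, because $|\chi_{i\ell}|=1$. For $0\preceq\Sigma\preceq I$, define
\[
\Phi_\Sigma(Y)=\sum_i\E H_i(Y_i+\Sigma^{1/2}g).
\]
Each summand involves a single row, so
\begin{equation}\label{eq_heat}
\E_\zeta\,\Phi_{\Sigma-\Gamma_\omega}(Y+M_\omega\zeta)=\Phi_\Sigma(Y)\qquad\text{whenever }\Gamma_\omega\preceq\Sigma.
\end{equation}

\medskip\noindent{\it Step 3: Exposing one band at a time.}
Call a deterministic word $\omega_1\cdots\omega_j$ \textit{admissible} if its bands $k_1,\dots,k_j$ are distinct and $\Sigma_j:=I-\sum_{l\le j}\Gamma_{\omega_l}\succeq0$. Prefixes of admissible words are admissible. Abbreviate $M_l=M_{\omega_l}$, $\mu_l=\mu_{\omega_l}$ and $\xi^{(l)}=\xi_{B_{k_l}}$, and define
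\[
Z_j=\sum_{l\le j}M_l\xi^{(l)},\qquad
\Psi_j=\inf_{Y\in V_{k_1}\oplus\dots\oplus V_{k_j}}\big\{\Phi_{\Sigma_j}(Y)+2K\norm{Y-Z_j}^2\big\},\qquad \Psi_0=\sum_i\E H_i(g).
\]
The variable $\Psi_j$ is finite because $|H_i|\le KN$. It is measurable because it is upper semicontinuous in $Z_j$. It depends only on the first $j$ letters and on $\xi^{(1)},\dots,\xi^{(j)}$.

Fix $Y\in V_{k_1}\oplus\dots\oplus V_{k_{j-1}}$, and restrict the infimum defining $\Psi_j$ to the points $Y+M_j\zeta$. By orthogonality,
\[
\Psi_j\le2K\norm{Y-Z_{j-1}}^2+\inf_\zeta\big\{\Phi_{\Sigma_j}(Y+M_j\zeta)+2K\mu_j\|\zeta-\xi^{(j)}\|^2\big\}.
\]
The vector $\xi^{(j)}$ is independent of the earlier bands. Lemma~\ref{lem_tau} and~\eqref{eq_heat} therefore give
\[
\E\Big[\exp\Big(\frac{\Psi_j}{2K\mu_j}\Big)\,\Big|\,\xi^{(1)},\dots,\xi^{(j-1)}\Big]
\le\exp\Big(\frac{\Phi_{\Sigma_{j-1}}(Y)+2K\norm{Y-Z_{j-1}}^2}{2K\mu_j}\Big).
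\]
This holds for every value of the earlier bands and every $Y$, so we may take the infimum over $Y$. Thus the sums
\[
S_j=\sum_{l\le j}\frac{\Psi_l-\Psi_{l-1}}{2K\mu_l}
\]
satisfy $\E e^{S_j}\le1$. There are at most $|\Omega|^j$ words of length $j$. Put $t=\epsilon m/n$. By Markov's inequality, except with probability $\sum_{j\ge1}2^{-j}e^{-t}=e^{-t}$,
\begin{equation}\label{eq_prefix}
S_j\le j\Lambda+t\qquad\text{for every $j$ and every admissible word of length $j$.}
\end{equation}

\medskip\noindent{\it Step 4: Sorting the bands.}
Assume~\eqref{eq_energy} and~\eqref{eq_prefix}, and take any $U$. Arrange its $n$ letters so that $\mu_1\ge\dots\ge\mu_n$, and set $\mu_{n+1}=0$. By~\eqref{eq_approx}, this word is admissible and $\sum_j\mu_j\lesssim n$. Summation by parts and~\eqref{eq_alphabet} yield
\begin{equation}\label{eq_abel}
\frac{\Psi_n-\Psi_0}{2K}=\sum_{j=1}^n(\mu_j-\mu_{j+1})S_j\le\Lambda\sum_{j=1}^n\mu_j+t\mu_1\lesssim\epsilon m.
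\end{equation}
Let $W=(U^*a_i)_i$. By~\eqref{eq_fourier}, \eqref{eq_energy} and~\eqref{eq_approx},
\[
\norm{W-Z_n}^2=\sum_\ell|\xi_\ell|^2\norm{T_\ell-P_\ell}^2\lesssim\epsilon^2m.
\]
For any $Y\in(\CC^3)^m$, use the point $Y_i+\Sigma_n^{1/2}g$ in the infimum defining $\underline H_i(W_i)$, and average over $g$. This gives
\[
\sum_i\underline H_i(W_i)\le\Phi_{\Sigma_n}(Y)+K\norm{Y-W}^2+Km\Tr\Sigma_n
\le\Phi_{\Sigma_n}(Y)+2K\norm{Y-Z_n}^2+CK\epsilon m .
\]
The infimum of the right side over $Y$ is $\Psi_n+CK\epsilon m$, and~\eqref{eq_abel} completes the proof.$\hfill\square$

\begin{remark}\label{rem_cdp}
Consider coded diffraction patterns $a_{(l,t)}^*x=\sum_j\kappa_{l,j}x_je^{-2\pi\ii tj/n}$ with $L$ independent standard Gaussian masks $\kappa_l\in\CC^n$, so that $m=Ln$. A Fourier transform in $l$ gives the first identity in~\eqref{eq_fourier}, with $\chi$ the character table of $\mathbb Z_L\times\mathbb Z_n$ and $T_\ell=\sqrt n\,c_k$ on the band $B_k=\mathbb Z_L\times\{k\}$. Rounding and rescaling these constants gives~\eqref{eq_approx}, and the rest of the proof is unchanged. Theorems~\ref{thm_rip} and~\ref{thm_gd} use the law of $A$ only through Lemma~\ref{lem_compare}. They and Corollary~\ref{cor} therefore hold for this model too.
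\end{remark}

\subsection{Localization of the Sign Function}

\begin{lemma}\label{lem_sign}
Fix $\mathbf s\in\R^m$ and $0<h\le1/2$, and suppose that $m\gtrsim h^{-3}\log(1/h)\,n\log(n/h)$. With probability at least $1-e^{-ch^3m/n}$, the following holds for all nonzero Hermitian $X$ of rank at most two, all $\beta\in\R$, and all $\sigma_i\in\Sign(a_i^*Xa_i-s_i-\beta)$:
\begin{align}
\Big|\frac1m\sum_i\big(\sigma_i-\E\sgn(g^*Xg-s_i-\beta)\big)\Big|&\le Ch,\label{eq_scalar}\\
\Big\|\frac1m\sum_i\big(\sigma_iA_i-\E[\sgn(g^*Xg-s_i-\beta)gg^*]\big)\Big\|&\le Ch.\label{eq_matrix}
\end{align}
Here $g$ is standard Gaussian in $\CC^n$. In particular, letting $\beta\to-\infty$ gives $\norm{A^*A/m-I}\le Ch$.
\end{lemma}

\begin{proof}
We may assume that $1/h$ is an integer. We first work in $\CC^3$. For $\lambda\in\R^2$ with $\norm\lambda_\infty=1$, let $q_\lambda(g)=\lambda_1|g_1|^2+\lambda_2|g_2|^2$. Let $\psi$ be one of the twenty functions $\pm1$ and $\pm g^*Bg$, where $B$ runs over a fixed basis of the $3\times3$ Hermitian matrices with $\norm B\le1$. We claim that, with the stated probability,
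\begin{equation}\label{eq_claim}
\frac1m\sum_i\sigma_i\psi(U^*a_i)\le\frac1m\sum_i\E\big[\sgn(q_\lambda(g)-\beta_i)\psi(g)\big]+Ch
\end{equation}
for all such $\psi$ and $\lambda$, all $U$ with $U^*U=I$, all $(\beta_i)_i\in\mathrm{span}\{\mathbf s,(1,\dots,1)\}$, and all $\sigma_i\in\Sign(q_\lambda(U^*a_i)-\beta_i)$.

\textit{Discretization.} Round $\lambda$ to a point $\tilde\lambda$ of an $h$-net of $\{\norm\lambda_\infty=1\}$ of size $O(1/h)$. Round each $\beta_i$ to the nearest point $\tilde\beta_i$ of $h\mathbb Z\cap[-1/h,1/h]$, breaking ties upwards. The vector $(\tilde\beta_i)_i$ is determined by the position of a point in the plane relative to at most $2m/h^2$ lines. It therefore takes $O(m^2h^{-4})$ values.

\textit{Localization.} Put $\tilde\sigma_i(g)=\sgn(q_{\tilde\lambda}(g)-\tilde\beta_i)$ and
\[
\mathcal B_i=\big\{g:|q_{\tilde\lambda}(g)-\tilde\beta_i|\le5hN(g)\big\}\cup\big\{g:\norm g^2\ge1/h\big\}.
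\]
Take $g,g'\in\CC^3$ and $\sigma\in\Sign(q_\lambda(g')-\beta_i)$, and let $\nu=\norm{g-g'}$. Suppose that $g\notin\mathcal B_i$ and $\nu^2\le h^2N(g)$. Then
\[
|q_\lambda(g')-q_{\tilde\lambda}(g)|\le2\norm g\nu+\nu^2+h\norm g^2\le4hN(g),
\]
so $q_\lambda(g')-\tilde\beta_i$ has sign $\tilde\sigma_i(g)$ and modulus greater than $h$. If $|\beta_i|\le1/h$, it follows that $\sigma=\tilde\sigma_i(g)$. If $\beta_i>1/h$, then $q_{\tilde\lambda}(g)<1/h=\tilde\beta_i$ and both signs equal $-1$. The case $\beta_i<-1/h$ is symmetric.

Hence, for arbitrary $g$ and $g'$, the two signs can differ only if $g\in\mathcal B_i$ or $N(g)<\nu^2/h^2$. Also $|\psi|\le N$ and $|\psi(g')-\psi(g)|\le hN(g)+2\nu^2/h$. Together these give
\begin{equation}\label{eq_local}
|\sigma\psi(g')-\tilde\sigma_i(g)\psi(g)|\le R_i(g)+4h^{-2}\norm{g-g'}^2,\qquad R_i=hN+2N\one_{\mathcal B_i}.
\end{equation}
Lemma~\ref{lem_slab} and the bound $\one\{\norm g^2\ge1/h\}\le h\norm g^2$ show that $\E R_i\lesssim h$.

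\textit{Comparison.} Apply Lemma~\ref{lem_compare} with $H_i=\tilde\sigma_i\psi+R_i$, $K=4h^{-2}$ and $\epsilon=h^3$. By~\eqref{eq_local}, $\sigma_i\psi(U^*a_i)\le\underline H_i(U^*a_i)$. By~\eqref{eq_local} with $g'=g$, we have $\E H_i\le\E[\sgn(q_\lambda(g)-\beta_i)\psi(g)]+Ch$. This proves~\eqref{eq_claim}, after a union bound over the $O(m^2h^{-5})$ families $(H_i)_i$. With $L=h^3m/n\gtrsim\log(n/h)$, the total failure probability is at most $CL^2n^2h^{-11}e^{-L}\le e^{-L/2}$.

Finally, let $X=\lambda_1u_1u_1^*+\lambda_2u_2u_2^*$ be an eigendecomposition, and let $v$ be a unit vector. Choose $u_3$ so that $U=[u_1,u_2,u_3]$ has orthonormal columns and $v$ lies in its range. Use~\eqref{eq_claim} with the eigenvalues divided by $\norm X$ and with $\beta_i=(s_i+\beta)/\norm X$. The choices $\psi=\pm1$ give~\eqref{eq_scalar}. If $E$ denotes the Hermitian matrix inside the norm in~\eqref{eq_matrix}, the other choices give $\norm{U^*EU}\le Ch$. Thus $|v^*Ev|\le Ch$, and $v$ was arbitrary.
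\end{proof}

\subsection{Proof of Theorem~\ref{thm_rip}}
Condition on $\mathbf s$, and assume the event of Lemma~\ref{lem_sign} with $h=c\gamma$. Let $X$ be as in Definition~\ref{def_rip}, and put $r_i=a_i^*Xa_i-s_i$. Any $Q\in\mathcal Q(X)$ has the form $\frac1m\sum_iw_iA_i$ with $w_i\in\frac1m\sum_j\Sign(r_i-r_j)$.

Let $g,g'$ be independent standard Gaussian vectors in $\CC^n$. Let $R=g'^*Xg'-s_j$, where $j$ is an independent uniform index. By~\eqref{eq_scalar} with $\beta=r_i$, we have $|w_i-\E_R\sgn(r_i-R)|\le Ch$ for all $i$. Since $A_i\succeq0$ and $\norm{\frac1m\sum_iA_i}\le2$, replacing each $w_i$ by this expectation changes $Q$ by at most $Ch$. Next apply~\eqref{eq_matrix} with $\beta=R$ and average over $R$. We obtain
\begin{equation}\label{eq_pop}
\norm{Q-\bar Q}\le Ch,\qquad \bar Q=\frac1{m^2}\sum_{i,j}\E\big[\sgn(g^*Xg-g'^*Xg'-s_i+s_j)\,gg^*\big].
\end{equation}

It remains to compute $\bar Q$. Extend $u_1,u_2$ to an orthonormal basis. In this basis $\bar Q$ is diagonal, because the phases of the coordinates of $g$ are uniform and independent of each other and of the moduli. The variables $L_k=|u_k^*g|^2-|u_k^*g'|^2$ are independent, with density $\frac12e^{-|t|}$. Exchanging $(i,g)$ with $(j,g')$ shows that
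\[
u_k^*\bar Qu_k=\frac1{2m^2}\sum_{i,j}\E\big[\sgn(\lambda_1L_1+\lambda_2L_2-s_i+s_j)L_k\big].
\]
This vanishes for $k\ge3$, and for $k=2$ if $\lambda_2=0$. For $k=1,2$ it equals $\partial_kG(\lambda)$, where
\[
G(\lambda)=\frac1{2m^2}\sum_{i,j}\E|\lambda_1L_1+\lambda_2L_2-s_i+s_j| .
\]
Each summand of $G$ is convex, differentiable away from the origin, and invariant under changing the sign of a coordinate or swapping the two coordinates. Its gradient at $\lambda$ thus has nonnegative inner product with $\lambda-\lambda'$, for every image $\lambda'$ of $\lambda$ under these symmetries. Sign changes give $\lambda_k\partial_kG\ge0$, summand by summand. Swapping the magnitudes gives $|\partial_1G|\ge|\partial_2G|$ when $|\lambda_1|>|\lambda_2|$, and equality holds by symmetry when $|\lambda_1|=|\lambda_2|$.

At least $(1-p)^2m^2$ pairs have $s_i=s_j=0$. For these, conditioning on $L_1$ gives
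\[
\sgn(\lambda_1)\,\E[\sgn(\lambda_1L_1+\lambda_2L_2)L_1]
=\E\big[|L_1|\one\{|\lambda_2L_2|<|\lambda_1L_1|\}\big]\ge\E\big[|L_1|(1-e^{-|L_1|})\big]=\tfrac34 .
\]
Therefore $\varphi(X):=|\partial_1G(\lambda)|\ge\frac38(1-p)^2$. With $\theta=|\partial_2G|/|\partial_1G|\in[0,1]$, the matrix $\bar Q$ is exactly the one subtracted in~\eqref{eq_rip}. For $c$ small enough, the error in~\eqref{eq_pop} is at most $\frac38\gamma\le\varphi(X)\delta$.$\hfill\square$

\section{Proof of Theorem~\ref{thm_gd}}\label{app_gd}
As in~\cite{Wald,QZEW}, contraction reduces to a bound on the phase errors. We obtain it by localizing the complex sign $\ph$.

\begin{lemma}\label{lem_phase}
There is a universal $\tau_0>0$ such that, if $m\gtrsim n\log n$, then with probability at least $1-2e^{-cm/n}$,
\[
\big\||Ax|\odot\ph(Ax+\tau Au)-Ax\big\|^2\le0.6\,m\tau^2
\]
for all orthonormal $x,u\in\CC^n$ and all $0\le\tau\le\tau_0$.
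\end{lemma}

\begin{proof}
Let $h\le1/8$ be a small constant and $\tau_0=h^2$. For $g\in\CC^3$, define
\[
F(g)=\sup_{0<\tau\le\tau_0}\tau^{-2}\big||g_1|\ph(g_1+\tau g_2)-g_1\big|^2,\qquad \iota(g)=\im\big(\overline{\ph(g_1)}\,g_2\big).
\]
The point $|g_1|\ph(g_1+\tau g_2)$ is within $\tau|g_2|$ of $g_1+\tau g_2$, so $F(g)\le4|g_2|^2$ always. Suppose that $g_1\ne0$ and $\tau_0|g_2|\le4h|g_1|$. Then $\vartheta=\arg(1+\tau g_2/g_1)$ satisfies $|e^{\ii\vartheta}-1|\le|\tan\vartheta|\le\tau|\im(g_2/g_1)|/(1-4h)$. In that case
\begin{equation}\label{eq_linear}
F(g)\le(1-4h)^{-2}\iota(g)^2.
\end{equation}

Now take $g,g'\in\CC^3$, and write $N=N(g)$ and $\nu=\norm{g-g'}$. Suppose first that $\nu^2\le h^4N$ and $|g_1|^2>h^2N$. Then $|g_1'-g_1|\le h|g_1|$, so $|g_1'|\ge h\sqrt N/2$ and $|\ph(g_1')-\ph(g_1)|\le2h$. Also $|g_2'|\le2\sqrt N$. Thus~\eqref{eq_linear} applies to $g'$, and $|\iota(g')-\iota(g)|\le3h\sqrt N$. It follows that $F(g')\le\iota(g)^2+ChN$. In the remaining cases we use $F(g')\le8N+8\nu^2$. Altogether,
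\[
F(g')\le H(g)+16h^{-4}\norm{g-g'}^2,\qquad H=\iota^2+ChN+16N\one\{|g_1|^2\le h^2N\}.
\]
We have $\E\,\iota(g)^2=1/2$, so $\E H\le1/2+Ch$ by Lemma~\ref{lem_slab}. Lemma~\ref{lem_compare} with $K=Ch^{-4}$ and $\epsilon=h^5$ gives $\frac1m\sum_iF(U^*a_i)\le1/2+Ch\le0.6$ for all $U$, once $h$ is small enough. Take $x,u$ as the first two columns of $U$. The first two entries of $U^*a_i$ are then the conjugates of $(Ax)_i$ and $(Au)_i$, and $F$ is invariant under conjugation. This proves the lemma.
\end{proof}

By scaling, assume $\norm{x^\star}=1$, and write $x=x^\star$. Let $c_1=\min\{\tau_0/2,0.01\}$. We assume the event of Lemma~\ref{lem_phase}, and that of Lemma~\ref{lem_sign} with $\mathbf s=0$ and a new constant $h$ that is sufficiently small in terms of $c_1$. In particular, $\norm{A^*A/m-I}\le0.01$. We choose the constant in the theorem so that $\norm{\mathbf e}/\sqrt m\le\min\{h^{3/2},c_1/20\}$.

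\medskip\noindent{\it Initialization.}
Let $\mathbf b^0=|Ax|$. Squaring preserves its ranks, so $Q[\mathbf b^0]\in\mathcal Q(xx^*)$. By~\eqref{eq_pop} and the computation after it, $\norm{Q[\mathbf b^0]-\frac12xx^*}\le Ch$.

Let $\mathcal J=\{i:|e_i|>h\}$, so that $|\mathcal J|\le hm$. If $i,j\notin\mathcal J$ and $|b_i^0-b_j^0|>2h$, the noise does not change the order of these two entries. The modulus of a standard complex Gaussian has a bounded density, so~\eqref{eq_scalar} with $X=xx^*$ shows that any interval of length $4h$ contains at most $Chm$ of the $b_j^0$. Hence the noise changes the weight $w_i$ by at most $Ch$ for $i\notin\mathcal J$. For $i\in\mathcal J$ the change is at most $2$, and every unit vector $u$ satisfies
\[
\frac1m\sum_{i\in\mathcal J}|a_i^*u|^2\le\sqrt h+\frac1m\sum_i|a_i^*u|^2\one\{|a_i^*u|^2>h^{-1/2}\}\le C\sqrt h .
\]
The last step uses~\eqref{eq_matrix} with $X=uu^*$, for $\beta=h^{-1/2}$ and for $\beta\to-\infty$. We conclude that $\norm{Q[\mathbf b]-\frac12xx^*}\le C\sqrt h$. Moreover, $\norm{\mathbf b}/\sqrt m$ is within $Ch$ of $1$. Lemma~\ref{lem_eig} now gives $\dist(z_0,x)\le C\sqrt h\le c_1$.

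\medskip\noindent{\it Contraction.}
Suppose that $d_t=\dist(z_t,x)\le c_1$, and choose the phase of $x$ so that $x^*z_t>0$. Write $z_t=\alpha(x+\tau u)$ with a unit vector $u\perp x$, $\alpha\ge1-d_t$, and $0\le\alpha\tau\le d_t$. Then $\tau\le1.02d_t\le\tau_0$, and
\[
z_{t+1}-x=\Big(I-\frac{A^*A}m\Big)(z_t-x)+\frac{A^*}m\big(|Ax|\odot\ph(Ax+\tau Au)-Ax\big)+\frac{A^*}m\big(\mathbf e\odot\ph(Az_t)\big).
\]
Since $\norm A\le1.005\sqrt m$, Lemma~\ref{lem_phase} yields
\[
d_{t+1}\le\big(0.01+1.005\cdot1.02\sqrt{0.6}\big)d_t+1.005\frac{\norm{\mathbf e}}{\sqrt m}\le0.9\,d_t+2\frac{\norm{\mathbf e}}{\sqrt m}\le c_1 .
\]
The recursion therefore holds for all $t$, and summing it proves the theorem.$\hfill\square$

\section{Proofs for Convergence Analysis}\label{app_sub}
Dividing $x^\star$ by $\norm{x^\star}$ and $\mathbf s$ by $\norm{x^\star}^2$ preserves Sign-RIP and rescales the iterates. We may thus assume that $x=x^\star$ is a unit vector.

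\subsection{Proof of Lemma~\ref{lem_init}}
Since $-Q[\mathbf y]=Q[-\mathbf y]\in\mathcal Q(-xx^*)$, Sign-RIP gives $\norm{Q[\mathbf y]-\varphi xx^*}\le\varphi\delta$ with $\varphi=\varphi(-xx^*)$. By Lemma~\ref{lem_eig}, $\varepsilon:=\norm{vv^*-xx^*}\le2\delta$.

Take $\alpha\ge0$ with $|\alpha-1|>4\varepsilon$, and let $\varsigma=\sgn(\alpha-1)$. Write $X=\alpha vv^*-xx^*$ as in Definition~\ref{def_rip}. We have $\lambda_1\lambda_2\le0$ and $\lambda_1+\lambda_2=\alpha-1$, so $\sgn(\lambda_1)=\varsigma$. Since $\norm{X-(\alpha-1)vv^*}=\varepsilon$,
\[
|u_1^*v|^2\ge\frac{\varsigma\,v^*Xv}{|\lambda_1|}\ge\frac{|\alpha-1|-\varepsilon}{|\alpha-1|+\varepsilon}\ge\frac35 .
\]
For $Q=Q[r(\sqrt\alpha\,v)]\in\mathcal Q(X)$, Sign-RIP then gives $\varsigma\,v^*Qv\ge\varphi(X)(\frac35-\frac25-\delta)>0$. The number $v^*Qv$ is a subgradient of the convex function $\alpha\mapsto f(\sqrt\alpha\,v)$. This function is therefore strictly decreasing for $\alpha<1-4\varepsilon$ and strictly increasing for $\alpha>1+4\varepsilon$. So $\alpha_0$ exists and $|\alpha_0-1|\le4\varepsilon$. Finally,
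\[
\dist(z_0,x)\le|\sqrt{\alpha_0}-1|+\dist(v,x)\le(4+\sqrt2)\varepsilon\le12\delta.\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem_angle}}
Let $d=z-x$ and $X=zz^*-xx^*=xd^*+dx^*+dd^*$. By the choice of phase, $x^*z>0$ and $d^*x$ is real. Hence
\[
\norm X\ge\norm{Xx}\ge\norm{d+(d^*x)x}-\norm d^2\ge\norm d-\norm d^2>0 .
\]
The vectors $x,z$ lie in a real plane on which the Hermitian inner product is real. Choose an orthonormal basis $u_1,u_2$ of this plane that diagonalizes $X$, with $|\lambda_1|\ge|\lambda_2|$. Denote the real coordinates in this basis by $x_k,z_k,d_k$. Then
\[
\lambda_k=z_k^2-x_k^2,\qquad z_1z_2=x_1x_2 .
\]
The numbers $z_1x_1$ and $z_2x_2$ have product $(x_1x_2)^2\ge0$ and sum $x^*z>0$, so both are nonnegative. After changing the signs of $u_1,u_2$ if needed, all four numbers $x_k,z_k$ are nonnegative. Consequently $\sgn(d_k)=\sgn(\lambda_k)$, and for every $\theta\in[0,1]$,
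\[
d^*\big(\sgn(\lambda_1)u_1u_1^*+\theta\sgn(\lambda_2)u_2u_2^*\big)z=z_1|d_1|+\theta z_2|d_2|\ge z_1|d_1| .
\]
Since $\norm X=|\lambda_1|\le2z_1|d_1|+d_1^2$, we have $z_1|d_1|\ge\frac12(\norm d-2\norm d^2)\ge0.4\norm d$. Sign-RIP and $\norm z\le1.1$ now give
\[
\re\,d^*D\ge\varphi(X)(0.4-1.1\delta)\norm d>0,\qquad\norm D\le1.1(1+\delta)\varphi(X).
\]
For $\delta\le1/240$, the ratio $(0.4-1.1\delta)/(1.1(1+\delta))$ exceeds $1/3$.$\hfill\square$

\subsection{Proof of Theorem~\ref{thm_sub}}
Let $d_t=\dist(z_t,x)$ and $R_t=3\eta_t=\frac1{12}\norm{z_0}(8/9)^{t/2}$. Lemma~\ref{lem_init} gives $d_0\le1/20$, so $0.95\le\norm{z_0}\le1.05$ and $d_0\le R_0\le1/10$. Suppose that $d_t\le R_t$. Then
\[
d_{t+1}^2\le d_t^2-\tfrac23\eta_td_t+\eta_t^2 .
\]
This follows from Lemma~\ref{lem_angle} if $d_t>0$, and from the length of the step if $d_t=0$. The right side is convex in $d_t$. It equals $R_t^2/9$ at $d_t=0$ and $8R_t^2/9$ at $d_t=R_t$. Thus $d_{t+1}\le R_{t+1}$, and~\eqref{eq_rate} follows by induction.$\hfill\square$

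\section{Proof of Proposition~\ref{prop_lower}}\label{app_lower}
For a frequency $\ell_0$, consider the unit vector $v_j=n^{-1/2}e^{-2\pi\ii j\ell_0/m}$. As in~\eqref{eq_fourier},
\[
\frac1m\norm{Av}^2=\sum_\ell\pi_\ell|\xi_\ell|^2,\qquad \pi_\ell=\frac1{mn}\Big|\sum_{j=0}^{n-1}e^{-2\pi\ii j(\ell-\ell_0)/m}\Big|^2 .
\]
The weights $\pi_\ell$ sum to one, and $\pi_\ell\le m/(4nd^2)$ when $\ell$ is at cyclic distance $d\ge1$ from $\ell_0$. Fix $0<\epsilon\le1/2$ and put $J=\lceil m/(n\epsilon)\rceil$. The frequencies at distance greater than $J$ have total weight at most $m/(2nJ)\le\epsilon/2$.

Choose $\lfloor\epsilon n/5\rfloor$ disjoint windows of $2J+1$ consecutive frequencies. Call a window \textit{quiet} if $|\xi_\ell|^2\le\epsilon$ throughout it. These events are independent. Each has probability $(1-e^{-\epsilon})^{2J+1}$, which is less than $1/2$ and equals $n^{-o(1)}$ because $m=o(n\log n)$. So a quiet window exists with probability $1-o(1)$.

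Condition on the index of the first quiet window, and let $\ell_0$ be its center. Each earlier window is conditioned on an event of probability at least $1/2$, so every $|\xi_\ell|^2$ has conditional mean at most $2$. The conditional mean of $\norm{Av}^2/m$ is thus at most $2\epsilon$. By Markov's inequality,
\[
\mathbb P\Big(\min_{\norm v=1}\norm{Av}^2/m>\sqrt\epsilon\Big)\le2\sqrt\epsilon+o(1).
\]
Since $\epsilon$ is arbitrary, the first claim follows.

For the second claim, let $v$ attain the minimum. The data $\mathbf b=|Av|$ arise both from $(x^\star,\mathbf e)=(v,0)$ and from $(2v,-|Av|)$. With probability tending to one, both pairs satisfy the noise constraint. The first forces $\dist(\hat x,v)=0$. The second then requires $1=\dist(v,2v)\le C_0\norm{Av}/\sqrt m$, which fails with probability tending to one.$\hfill\square$

\section{Auxiliary Lemmas}

The next lemma is Talagrand's transportation inequality~\cite{Talagrand} in the dual form of Bobkov and G\"otze~\cite{BG}. The use of infimum convolutions for concentration, and their treatment one coordinate at a time, go back to Maurey~\cite{Maurey}.

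\begin{lemma}\label{lem_tau}
Let $\xi$ be standard Gaussian in $\CC^d$, and let $\phi:\CC^d\to\R$ be Borel with $\E|\phi(\xi)|<\infty$. Then
\[
\E\exp\Big(\inf_\zeta\{\phi(\zeta)+\norm{\zeta-\xi}^2\}\Big)\le\exp\big(\E\phi(\xi)\big).
\]
\end{lemma}
The inequality is usually stated for bounded $\phi$ and a real Gaussian vector, with cost $\frac12\norm\cdot^2$. Our normalization of complex Gaussians removes the factor $\frac12$. For integrable $\phi$, apply it to $\min\{\max\{\phi,-M'\},M\}$, and let $M\to\infty$ and then $M'\to\infty$.

\begin{lemma}\label{lem_slab}
Let $g$ be standard Gaussian in $\CC^3$. For $\norm\lambda_\infty=1$, $\beta\in\R$ and $h>0$,
\[
\E\big[N(g)\one\{|q_\lambda(g)-\beta|\le hN(g)\}\big]\lesssim h.
\]
\end{lemma}
\begin{proof}
The vector $(|g_k|^2)_{k\le3}$ has density $e^{-t_1-t_2-t_3}$ on the positive orthant. Where $l\le N<l+1$, it lies in $[0,l]^3$ and its density is at most $e^{1-l}$. There, given the other two coordinates, the event confines a coordinate with $|\lambda_k|=1$ to an interval of length $2h(l+1)$. The expectation is therefore at most $\sum_{l\ge1}2h(l+1)^2l^2e^{1-l}\lesssim h$.
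\end{proof}

\begin{lemma}\label{lem_eig}
Let $x$ be a unit vector, and let $M$ be Hermitian with $\norm{M-\varphi xx^*}\le\varphi\delta$, where $\varphi>0$ and $\delta\le1/2$. If $v$ is a unit eigenvector for the largest eigenvalue of $M$, then $\norm{vv^*-xx^*}\le2\delta$ and $\dist(v,x)\le\sqrt2\norm{vv^*-xx^*}$.
\end{lemma}
\begin{proof}
The largest eigenvalue $\mu$ is at least $x^*Mx\ge\varphi/2$. Projecting $Mv=\mu v$ onto $x^\perp$ gives $\mu\sqrt{1-|x^*v|^2}\le\varphi\delta$. It remains to note that $\norm{vv^*-xx^*}=\sqrt{1-|x^*v|^2}$ and $\dist(v,x)^2=2-2|x^*v|$.
\end{proof}

\end{document}
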